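# EXISTENCE AND NONEXISTENCE OF THE CONVEX MESHES USED TO DISCRETIZE ELLIPTIC CONTROL PROBLEMS IN DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error estimates for elliptic control problems on a convex domain $\Omega$ of class $C^{1,1}$ are often proved for shape regular, quasi-uniform triangulations whose union $\bar\Omega_h$ is convex and has its boundary vertices on $\partial\Omega$. We ask whether such triangulations exist in dimension three. They do if $\Omega$ is uniformly convex. They do not for the analytic, strictly convex domain $(x^2+y^4)^2+z^2<1$. For a certain $C^\infty$ domain, positively curved except at one point, they do not exist even if quasi-uniformity is dropped. Finally, we construct a convex $C^{1,1}$ domain in which convex polyhedra with shape regular, quasi-uniform triangulations miss a volume of at least $ch^{7/4}|\log h|^{-6}$, even if their boundary vertices may leave $\partial\Omega$. The Lagrange multiplier of a model problem with one state constraint inherits this lower bound, whereas suitable meshes with no convexity requirement give the order $h^2$.

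**Mathematics Subject Classification.** 65N50, 65N30, 49M25, 52A27.

*Keywords and phrases:* Finite element method, convex domain, inscribed polyhedron, shape regularity, state constraints, lower error bounds.

## 1. INTRODUCTION

This paper concerns a hypothesis of the numerical analysis of control problems. In [7], Casas obtained error estimates for a semilinear elliptic control problem with finitely many state constraints, posed in a convex domain $\Omega$ of dimension two or three with a $C^{1,1}$ boundary $\Gamma$. He assumed a family of triangulations that is shape regular and quasi-uniform, fills convex sets $\bar\Omega_h$, and has its boundary vertices on $\Gamma$. The same hypothesis is made by Arada, Casas and Tröltzsch [2]. In the plane the convexity costs nothing, because a polygon inscribed in a convex curve is convex. In space it is a real restriction: once the boundary vertices are chosen, their convex hull dictates the faces, and these need not be small or well shaped. We ask whether the vertices can always be chosen so that the hypothesis holds.

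The answer is positive for uniformly convex domains and negative in general. In the domain $(x^2+y^4)^2+z^2<1$, shape regular triangulations of inscribed convex polyhedra approximating $\Omega$ must contain elements of diameter $O(h^{9/7})$, so they are never quasi-uniform. Grading the mesh is not a general remedy. We construct a smooth convex surface, of positive Gaussian curvature except at one point, for which no shape regular family exists at all. These results do not contradict the estimates of [7], but on such domains there is no family of discrete problems to which those estimates apply.

One may also try to keep $\Omega_h$ convex and let the vertices move into $\Omega$. We show that on a suitable $C^{1,1}$ domain the estimate $|\Omega\setminus\Omega_h|\le Ch^2$ then fails for every shape regular, quasi-uniform family. Second order convergence of the Lagrange multiplier and of the optimal value fails with it, already for a linear-quadratic problem with one integral state constraint.

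The closest earlier work we know deals with convexity constraints. Choné and Le Meur [9] proved that convex piecewise linear functions on certain structured meshes cannot approximate all convex functions. Aguilera and Morin [1] and Wachsmuth [14] gave remedies. Bartels and Wachsmuth [4] observed the corresponding difficulty for convex shapes in $\mathbb R^3$, and Bartels, Keller and Wachsmuth [3] avoided it by relaxing convexity or by using curved elements. The obstruction in these papers comes from a mesh given in advance. Here the domain is given first, and the obstruction holds however the meshes are adapted to it. The typical faces of best approximating polytopes have also been studied, see [6], but without a constraint on their Euclidean angles.

Like [9], we start from the sign of the gradient jumps of a convex function. The main new step is Theorem 4.1. Where one principal curvature is much smaller than the other, the vertices of a fine, shape regular, inscribed convex surface lie on rows that follow the direction of small curvature, and these rows can neither end nor merge. We then construct regions that rows can enter but cannot leave. This construction uses repeated corrugations of a curve, an idea from convex integration and holonomic approximation [12]. The existence proof combines two known devices, triangulation by lifting [11] and the removal of flat elements by moving vertices [8].

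Section 2 states the assumptions and reduces the problem to the plane. Section 3 contains the existence theorem, and Section 4 the analysis of rows. The two nonexistence theorems are proved in Section 5. Section 6 gives the lower bounds and their consequence for a control problem.

## 2. THE ASSUMPTIONS ON THE TRIANGULATIONS

Let $\Omega\subset\mathbb R^3$ be bounded, open and convex, with boundary $\Gamma$ of class $C^{1,1}$. A triangulation $\mathcal T_h$ is a finite face-to-face collection of closed tetrahedra. Its union is $\bar\Omega_h$, with interior $\Omega_h$ and boundary $\Gamma_h$. We write $\rho(T)$ for the diameter of $T$, $\sigma(T)$ for the diameter of its inscribed ball, and $h=\max_T\rho(T)$. In a *family* $\{\mathcal T_h\}$, the parameter $h$ runs over any set accumulating at zero; a sequence is enough. We consider four conditions.

**(H1)** There is $\sigma$ such that $\rho(T)\le\sigma\,\sigma(T)$ for all $T\in\mathcal T_h$ and all $h$.

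**(H2)** There is $\rho$ such that $h\le\rho\,\rho(T)$ for all $T\in\mathcal T_h$ and all $h$.

**(H3)** $\Omega_h$ is a convex subset of $\Omega$, and $|\Omega\setminus\Omega_h|\to0$.

**(H4)** The vertices of $\mathcal T_h$ lying on $\Gamma_h$ belong to $\Gamma$.

The families considered in [7, Sect. 4] satisfy all four.

We write points as $(X,z)$ with $X=(x,y)$. Fix a closed disc $D$ contained in the projection of $\Omega$, and set
$$f(X)=\min\{z:(X,z)\in\bar\Omega\},\qquad f_h(X)=\min\{z:(X,z)\in\bar\Omega_h\}.$$

**Lemma 2.1.** *Assume (H1) and (H3). There is $\theta>0$ such that, for small $h$, the disc $D$ is covered by a planar triangulation whose triangles have diameters at most $h$ and angles at least $\theta$. The function $f_h$ is convex, is affine on each triangle, and satisfies $f_h\ge f$. Moreover $f_h\to f$ uniformly on $D$. Under (H2) the triangles have area at least $ch^2$. Under (H4), $f_h=f$ at their vertices.*

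*Proof.* If a ball lies in $\Omega$ and its center is not in $\Omega_h$, then $\Omega_h$ misses half of the ball. Hence every compact subset of $\Omega$ lies in $\Omega_h$ for small $h$. It follows that $f_h\to f$ uniformly on a disc slightly larger than $D$. By convexity, the $f_h$ are uniformly Lipschitz near $D$.

Take the projections of the lower boundary faces of $\mathcal T_h$, keeping those that meet $D$. On each such face the projection is uniformly bi-Lipschitz. The assertions now follow from the corresponding hypotheses. □

From now on, triangles, edges and vertices in the plane are those of Lemma 2.1. All the arguments take place away from $\partial D$, so the vertices we use are surrounded by triangles. For a triangle $T$ we denote its diameter by $d_T$ and put
$$g_T=(P_T,Q_T)=\nabla f_h|_T .$$
We write $a\asymp b$ if $cb\le a\le Cb$, and we use the operator norm for matrices.

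The sides of $T$ are comparable to $d_T$, and triangles with a common vertex have comparable diameters, with constants depending only on $\theta$. If $a$ is a vertex of $T$, then every triangle $T'$ satisfies
$$d_{T'}\le C\,(d_T+\operatorname{dist}(a,T')).\tag{2.1}$$
This is clear if $a\in T'$. Otherwise, the sum of the three nodal basis functions of $T'$ equals one on $T'$, vanishes at $a$, and has Lipschitz constant at most $C/d_{T'}$.

If $T$ and $T'$ share an edge, with unit normal $\nu$ pointing into $T'$, then the continuity and convexity of $f_h$ give
$$g_{T'}-g_T=t\nu\quad\text{for some }t\ge0.\tag{2.2}$$

Two of our domains will be described by a convex function $f$ on $\mathbb R^2$ which equals $a|X|^2+a'$, with $a>0$, for $|X|\ge1$. We keep its open epigraph up to the height $z_0=9a+a'$. Above that height we replace it by $\{a|X|^2+a'<z-\Theta(z)\}$, where $\Theta$ is smooth and superlinear, $\Theta=0$ on $(-\infty,z_0]$, and $\Theta''>0$ on $(z_0,\infty)$. This closes the surface with a smooth cap of positive Gaussian curvature. We call the result the *domain generated by $f$*, and for it we take $D=\{|X|\le2\}$.

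## 3. EXISTENCE FOR UNIFORMLY CONVEX DOMAINS

We call $\Omega$ *uniformly convex* if $\Omega=\{\Phi<0\}$ for a function $\Phi\in C^1(\mathbb R^3)$ such that, for some $0<m\le M$,
$$m|a-b|^2\le\Phi(a)-\Phi(b)-\nabla\Phi(b)\cdot(a-b)\le M|a-b|^2\quad\forall a,b\in\mathbb R^3.\tag{3.1}$$
This holds if $\Gamma$ is of class $C^2$ with positive Gaussian curvature. Indeed, one can take for $\Phi+1$ the square of the gauge of $\Omega$ with respect to an interior point.

**Theorem 3.1.** *Let $\Omega$ be uniformly convex. For every small $\eta>0$ there is a triangulation with $h\asymp\eta$, and these triangulations form a family satisfying (H1)–(H4). Moreover $\Omega\setminus\Omega_h$ lies within distance $Ch^2$ of $\Gamma$.*

*Proof.* Take a maximal $\eta$-separated subset of $\Gamma$ (the boundary nodes) and one of $\{a\in\Omega:\operatorname{dist}(a,\Gamma)\ge\eta\}$ (the interior nodes). We shall move each node by at most $\eta/4$, keeping the boundary nodes on $\Gamma$. Whatever the moves, the resulting set $V$ is $\eta/2$-separated. For small $\eta$, every point of $\bar\Omega$ is within $3\eta$ of $V$, and every point of $\Gamma$ is within $3\eta$ of a boundary node.

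Put $\bar\Omega_h=\operatorname{conv}V$. Given $b\in\Gamma$, apply (3.1) to a boundary node $a$ with $|a-b|\le3\eta$. It shows that $a$ is within $C\eta^2$ of the tangent plane at $b$. So the support functions of $\Omega$ and $\Omega_h$ differ by at most $C\eta^2$, and $\Omega\setminus\Omega_h$ lies within $C\eta^2$ of $\Gamma$. In particular the interior nodes belong to $\Omega_h$.

The lower faces of the convex hull of $\{(v,\Phi(v)):v\in V\}$ project onto a face-to-face subdivision of $\bar\Omega_h$ into convex cells. For each cell there is an affine function $\ell$ with $\ell\le\Phi$ on $V$ and $\ell=\Phi$ at the vertices of the cell. We claim that the cells have diameter at most $K\eta$, where $K=6\sqrt{M/m}$.

Let $b$ maximize $\ell-\Phi$ on $\bar\Omega$. There is $\lambda\ge0$ such that $\lambda\Phi(b)=0$ and $\Psi=\ell-(1+\lambda)\Phi$ has zero gradient at $b$. Choose $v\in V$ with $|v-b|\le3\eta$, taking a boundary node if $b\in\Gamma$. For every vertex $a$ of the cell,
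$$\Psi(v)=\ell(v)-\Phi(v)\le0\le-\lambda\Phi(a)=\Psi(a).$$
By (3.1) this implies $m|a-b|^2\le M|v-b|^2$, which proves the claim.

We now choose the moves one at a time, starting with the boundary nodes. When a node is treated, consider the nodes already placed within $(K+1)\eta$ of its original position. Their number is bounded in terms of $K$. We require the new position to be at distance at least $\delta\eta$ from every line through two of them. For an interior node we require the same distance from every plane spanned by three of them.

This is possible for a small $\delta>0$ independent of $\eta$. For an interior node, the excluded part of the ball of radius $\eta/4$ has volume at most $C\delta\eta^3$. For a boundary node, project onto the tangent plane. The available positions cover a disc of radius $\eta/8$, and the excluded ones lie in boundedly many strips of width $2\delta\eta$.

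Finally, refine the subdivision to a triangulation without adding vertices, which is possible for every polytopal subdivision [11]. No tetrahedron has four boundary nodes. Otherwise $\ell\equiv0$, whereas $\ell\le\Phi<0$ at the interior nodes. Therefore the vertex of a tetrahedron that was placed last is an interior node. Taking the four vertices in their order of placement, we find that the volume is at least $\frac16\cdot\frac\eta2\cdot\delta\eta\cdot\delta\eta$. The diameter lies between $\eta/2$ and $K\eta$. This gives (H1) and (H2), and the second paragraph gives (H3) and (H4). □

## 4. ROWS OF EDGES

In this section we assume (H1), (H3), (H4) and that $f$ is of class $C^2$. The constants $c$ and $C$ depend only on $\theta$.

Given $0<\mu\le\theta/4$, an edge is *steep* if it makes an angle at most $\mu$ with the $y$-axis. The words lower and upper refer to the coordinate $y$. A triangle is *bad* if it has no steep side. A *row* is a sequence of vertices $v_0,v_1,\dots$ such that each $[v_k,v_{k+1}]$ is a steep edge with lower end $v_k$. We denote the length of this edge by $\ell_k$, and the gradients of $f_h$ on its right and on its left by $(P_k^+,Q_k^+)$ and $(P_k^-,Q_k^-)$.

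We study regions where, for some number $\kappa>0$,
$$|D^2f-\kappa\,e_1\otimes e_1|\le\varepsilon\kappa.\tag{4.1}$$

**Theorem 4.1.** *There is $\mu_0\in(0,\theta/4]$, depending only on $\theta$, with the following property. For every $0<\mu\le\mu_0$ there are $\varepsilon\in(0,\mu]$ and $L\ge1$, depending only on $\theta$ and $\mu$, such that a vertex $v$ is the lower end of a steep edge whenever $B(v,Lh)\subset D$ and (4.1) holds in $B(v,Lh)$.*

Note that (H2) is not assumed. The proof requires three lemmas.

**Lemma 4.2.** *If no triangle containing the vertex $v$ is bad, then $v$ is the lower end of a steep edge.*

*Proof.* Take a triangle containing an initial segment of the upward vertical ray from $v$. The ray meets the side opposite to $v$ at an angle at least $\theta$, so that side is not steep. Hence a steep side issues from $v$. It cannot point downwards, because the angle at $v$ is at most $\pi-2\theta$. □

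**Lemma 4.3.** *Along every row,*
$$|P_k^\pm-P_0^\pm|\le\cot(\theta/2)\,(Q_k^\pm-Q_0^\pm).\tag{4.2}$$

*Proof.* Pass from the right triangle of $[v_{j-1},v_j]$ to that of $[v_j,v_{j+1}]$ by turning counterclockwise around $v_j$. Each edge crossed has a polar angle $\phi$ with $|\phi|\le\pi/2-\theta/2$. By (2.2), the gradient changes by $t(-\sin\phi,\cos\phi)$ with $t\ge0$, and $|\sin\phi|\le\cot(\theta/2)\cos\phi$. Now add over the edges and over $j$. The left side is symmetric. □

**Lemma 4.4.** *Let $\varepsilon\le\mu\le\mu_0$, with $\mu_0$ small enough.*

*(a) If (4.1) holds on a bad triangle $T$ with vertex $v$, then*
$$|P_T-f_x(v)|\le C\kappa d_T,\qquad|Q_T-f_y(v)|\ge(c\mu^3-C\varepsilon)\kappa d_T .$$

*(b) If (4.1) holds on the two triangles adjacent to the edge $[v_k,v_{k+1}]$ of a row, then*
$$\pm(P_k^\pm-f_x(v_k))\asymp\kappa\ell_k,\qquad|Q_k^\pm-f_y(v_k)|\le C\mu\kappa\ell_k.\tag{4.3}$$
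*In particular $P_k^+-P_k^-\asymp\kappa\ell_k$.*

*Proof.* Translate the vertex under consideration to the origin, and let $(x_1,y_1)$, $(x_2,y_2)$ be the other vertices of $T$. Taylor's formula and the angle condition give
$$g_T=\nabla f(0)+\tfrac\kappa2(p,q)+O(\varepsilon\kappa d_T),$$
where $(p,q)$ solves $px_i+qy_i=x_i^2$ for $i=1,2$. The determinant $\Delta=x_1y_2-x_2y_1$ satisfies $|\Delta|\asymp d_T^2$. Hence
$$|p|\le Cd_T,\qquad q=x_1x_2(x_2-x_1)/\Delta .$$
For a bad triangle, each of the three factors has modulus at least $c\mu d_T$. This proves (a).

In (b), let $(x_1,y_1)$ be the upper end of the edge. Then $|x_1|\le\mu d_T$, so $|q|\le C\mu d_T$. Also $\pm x_2\ge cd_T$, with the plus sign for the right triangle. Thus $p=x_2-qy_2/x_2$ satisfies $\pm p\asymp d_T$ when $\mu_0$ is small, and (4.3) follows. □

*Proof of Theorem 4.1.* We first show that a bad triangle forces a larger one nearby. Precisely, there are $\Lambda$ and $\varepsilon$, depending on $\theta$ and $\mu$, for which the following holds.

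*Claim. Let $T$ be a bad triangle with vertex $a$, and let (4.1) hold in $B(a,(\Lambda+2)h)\subset D$. Then some bad triangle of diameter at least $2d_T$ meets $B(a,\Lambda d_T)$.*

Suppose not. After translating, scaling and subtracting an affine function, we have $a=0$, $d_T=1$, $\kappa=1$, $f(0)=0$ and $\nabla f(0)=0$. For small $\varepsilon$, Lemma 4.4(a) gives $|P_T|\le C$ and $|Q_T|\ge q_0:=c\mu^3$, where $q_0\le1$. Reflecting $y$ if necessary, we assume $Q_T\ge q_0$. By convexity,
$$f_h(x,y)\ge q_0y-C|x|\qquad\text{for }y\ge0.\tag{4.4}$$

Let $M$ and $C_*$ be large constants depending only on $\theta$, and put
$$y_0=(M^2+1)/q_0,\qquad\Lambda=C_*y_0^2/q_0 .$$
By (2.1), the triangles meeting $B(0,\Lambda)$ lie in $B(0,C\Lambda)$. We take $\varepsilon$ so small that on all of them
$$|f-x^2/2|\le1,\qquad|\nabla f-(x,0)|\le1.\tag{4.5}$$

Let $T_0$ be a triangle containing $(0,y_0)$, and let $d_0$ be its diameter. At its vertices $f_h=f\le d_0^2/2+1$, while $f_h(0,y_0)\ge M^2+1$ by (4.4). Together with (2.1) this yields $M\le d_0\le Cy_0$. Hence $T_0$ is not bad. It has a steep side $[v_0,v_1]$, with $\ell_0\asymp d_0$, $|x(v_0)|\le d_0$ and $|v_0|\le Cy_0$. We show that this edge extends to an infinite row.

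Assume that $v_0,\dots,v_{k+1}$ is a row and that $v_0,\dots,v_k\in B(0,\Lambda)$. From (4.2), (4.3) and (4.5),
$$|P_k^\pm-P_0^\pm|\le C\mu(\ell_k+\ell_0)+C.\tag{4.6}$$
Put $j_k=P_k^+-P_k^-$, so that $j_k\asymp\ell_k$. If $\mu_0$ is small and $M$ is large, (4.6) gives $|j_k-j_0|\le j_k/4+j_0/2$. Consequently $\ell_k\asymp\ell_0$, with constants independent of $k$.

Using (4.3), (4.5) and (4.6) again, we get $|x(v_k)|\le C\ell_0$, and then $|x(v_{k+1})|\le C\ell_0$. Since $f_h=f$ at $v_{k+1}$, inequalities (4.4) and (4.5) imply
$$y(v_0)\le y(v_{k+1})\le C\ell_0^2/q_0 .$$
Thus $v_{k+1}\in B(0,\Lambda)$ if $C_*$ is large. All the triangles containing $v_{k+1}$ have diameter at least $c\ell_0\ge c'M\ge2$, so none of them is bad. By Lemma 4.2 the row can be continued. We obtain infinitely many vertices with strictly increasing ordinates, which is impossible. The claim is proved.

Now put $L=3\Lambda+4$ and suppose that a triangle containing $v$ is bad. The claim produces successive bad triangles whose diameters at least double. Since no diameter exceeds $h$, the sum of these diameters is at most $2h$. So all these triangles stay within distance $2(\Lambda+1)h$ of $v$, and the claim can be applied indefinitely. This contradicts the bound on the diameters. Hence no triangle containing $v$ is bad, and Lemma 4.2 concludes the proof. □

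## 5. NONEXISTENCE RESULTS

Lemmas 4.3 and 4.4 say that the product of the large curvature and the local mesh size is nearly conserved along a row. Our first example exploits this.

**Theorem 5.1.** *Let*
$$\Omega=\{(x,y,z):(x^2+y^4)^2+z^2<1\}.$$
*This domain is strictly convex and has a real analytic boundary. Every family satisfying (H1), (H3) and (H4) satisfies, for small $h$,*
$$\min_{T\in\mathcal T_h}\rho(T)\le Ch^{9/7}.$$
*In particular, no family satisfies (H1)–(H4).*

*Proof.* The defining polynomial is convex, and its gradient does not vanish on $\Gamma$. Being a bounded algebraic set, $\Gamma$ contains no segment.

Let $D=\{|X|\le1/2\}$ and $w=x^2+y^4$, so that $f=-\sqrt{1-w^2}$. Differentiation gives, in $D$,
$$f_{xx}\asymp w,\quad|f_{xy}|\le C|y|w,\quad|f_{yy}|\le Cy^2w,\quad|f_y|\le C|y|^3w,\quad|\nabla f_{xx}|\le C\sqrt w.\tag{5.1}$$
Fix $\mu\le\mu_0$, small in terms of $\theta$, and take $\varepsilon$ and $L$ from Theorem 4.1.

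The function $\sqrt w$ is Lipschitz. Hence, if $y(v)^2\ge Mh$ with $M$ large, then in $B(v,Lh)$
$$w\asymp w(v),\qquad|f_{xx}-f_{xx}(v)|\le CLw(v)/M .$$
In view of (5.1), we can fix $M$ and $r_0>0$ such that, for small $h$, condition (4.1) holds in $B(v,Lh)$ with $\kappa=f_{xx}(v)$ whenever $y(v)\ge\sqrt{Mh}$ and $|v|\le r_0$.

Let $v_0$ be a vertex of a triangle containing $(0,\sqrt{Mh}+h)$. By Theorem 4.1 there is a row starting at $v_0$. It can be continued up to the edge $[v_k,v_{k+1}]$, where $k$ is the first index with $y_k:=y(v_k)\ge h^{3/7}$, because until then it stays within $Ch^{3/7}$ of the origin. We have $y_k\le2h^{3/7}$.

Below, $C'$ may depend on $M$, while $c$ and $C$ depend only on $\theta$. Since $w(v_0)\le C'h^2$, relations (4.3) and (5.1) give
$$P_0^+-P_0^-+|Q_0^+|+|Q_0^-|\le C'h^3 .$$
With $w_k=w(v_k)$, we deduce from (4.2), (4.3) and (5.1) that
$$cw_k\ell_k\le P_k^+-P_k^-\le C'h^3+Cy_k^3w_k+C\mu w_k\ell_k .$$
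Our choice of $\mu$ allows us to absorb the last term. As $w_k\ge y_k^4$,
$$\ell_k\le C'(h^3y_k^{-4}+y_k^3)\le C'h^{9/7}.$$
This edge is the projection of an edge of $\mathcal T_h$ of comparable length. By (H1), any tetrahedron containing the latter has diameter $O(h^{9/7})$. □

The second example uses only the fact that rows cannot end or merge.

**Theorem 5.2.** *There is a bounded convex domain of class $C^\infty$, whose boundary has positive Gaussian curvature except at one point, for which no family satisfies (H1), (H3) and (H4).*

We need two lemmas. For $0<\varepsilon<1$, let $\mathcal R_\varepsilon$ be the open set of positive definite symmetric $2\times2$ matrices with $\lambda_{\min}<\varepsilon\lambda_{\max}$. A *soft vector* of such a matrix is a unit eigenvector for $\lambda_{\min}$. Let $O_\psi$ be the rotation of angle $\psi$, and put
$$A_\psi=O_\psi\operatorname{diag}(1,\varepsilon/2)\,O_\psi^T .$$
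This matrix belongs to $\mathcal R_\varepsilon$, and its soft vectors are $\pm O_\psi e_2$.

The first lemma shows that a corrugation of size $\eta$ can turn the Hessian, relative to the tangent of a curve, by the angle $\eta^2$.

**Lemma 5.3.** *There are $\eta_0>0$ and $C_\varepsilon$ such that, for all $\psi$ and $0<\eta\le\eta_0$, there exist smooth functions $m(s)$ and $\Phi(s,t)$, $2\pi$-periodic in $s$, with*
$$\Phi=0\ \text{ for }|t|\ge1,\qquad|m-1|+|D^2\Phi|\le C_\varepsilon\eta,$$
*and, setting $\vartheta(s)=\arctan(\eta\cos s)$,*
$$A_\psi+D^2\Phi(s,\eta\sin s)=m(s)\,A_{\psi+\eta^2+\vartheta(s)}.\tag{5.2}$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. The numbers $a=A_\psi e_1$ and $a'=A_{\psi+\eta^2}e_1$ have modulus at least $\varepsilon/2$, and $a/a'=1+O(\eta^2)$. Write $a/a'=m_0+im_1$, and define
$$m(s)=m_0+\frac{2m_1}{\eta}\cos s,\qquad Z(s)=s+i\eta\sin s,\qquad B(s)=m(s)A_{\psi+\eta^2+\vartheta(s)}-A_\psi .$$
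Both $m-1$ and $B$ are $O(\eta)$ in $C^2$.

Since $Z'=|Z'|e^{i\vartheta}$, the vector $A_{\psi+\eta^2+\vartheta}Z'$ is the complex product $a'Z'$. The mean of $mZ'$ is $m_0+im_1$, and the mean of $A_\psi Z'$ is $a$. Therefore $BZ'$ has mean zero, and it has a periodic primitive $G=(G_1,G_2)$ of size $O(\eta)$. By adding to $G$ a constant multiple of $e_1$, of size $O(\eta)$, we arrange that $G\cdot Z'$ has mean zero. Let $g=O(\eta)$ be a periodic primitive of $G\cdot Z'$.

Take $\chi\in C_c^\infty(-1,1)$ equal to one on $[-1/2,1/2]$, and put
$$\Phi(s,t)=\chi(t)\Big[g(s)+G_2(s)(t-\eta\sin s)+\tfrac12B_{22}(s)(t-\eta\sin s)^2\Big].$$
Then $D^2\Phi=O(\eta)$ and $\nabla\Phi(Z(s))=G(s)$. Differentiating this identity, we see that the symmetric matrix $D^2\Phi(Z)-B$ annihilates $Z'=(1,\eta\cos s)$. Its $(2,2)$ entry is zero by construction. Hence the matrix is zero, which is (5.2). □

**Lemma 5.4.** *For every $0<\varepsilon<1$ there are a function $f\in C^\infty(\mathbb R^2)$ and a compact annular region $\mathcal A$ with smooth boundary such that:*

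*(a) $D^2f$ is positive definite everywhere, and $f=|X|^2/2$ for $|X|\ge4$;*

*(b) $D^2f\in\mathcal R_\varepsilon$ on $\mathcal A$;*

*(c) there is a continuous field $\tau$ of soft vectors on $\mathcal A$ which, on both boundary curves, makes an angle at most $\pi/10$ with the normal pointing into $\mathcal A$.*

*Proof.* Let $W=\{1\le|X|\le3\}$. We consider triples $(f,\tau,\gamma)$ with these properties:

- $f$ is smooth, satisfies (a), and $D^2f\in\mathcal R_\varepsilon$ on $W$;
- $\tau$ is a continuous field of soft vectors on $W$, with $\tau=-X/3$ on $|X|=3$;
- $\gamma$ is a smooth Jordan curve in the interior of $W$, going counterclockwise around the origin.

Let $F$ be the rotation taking $e_1$ to the unit tangent of $\gamma$. We say that the triple has *type $(\psi,\delta)$* if there is a smooth function $k>0$ on $\gamma$ such that, on $\gamma$,
$$|k^{-1}F^TD^2f\,F-A_\psi|\le\delta,\qquad\tau\cdot FO_\psi e_2>0.$$

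To start, take a radial $f$ with $f''>0$, such that $f'(r)=r^{\varepsilon/2}$ on $[1,3]$ and $f'(r)=r$ outside $[1/2,4]$. Choose the additive constant so that (a) holds. With $\tau=-X/|X|$ and $\gamma=\{|X|=2\}$, we obtain a triple of type $(0,\delta)$ for every $\delta>0$.

Fix $c_0>0$ such that every symmetric matrix within distance $c_0$ of $A_\psi$ belongs to $\mathcal R_\varepsilon$ and has a soft vector within angle $\pi/10$ of $O_\psi e_2$. This number does not depend on $\psi$. Choose an integer $J$ so large that $\eta=\sqrt{\pi/J}$ satisfies $\eta\le\min\{\eta_0,1/10\}$ and $C_\varepsilon\eta\le\frac12\min\{c_0,1\}$. We show that a triple of type $(\psi,\delta)$, with $0<\delta\le c_0/4$, yields one of type $(\psi+\eta^2,3\delta)$.

Parametrize $\gamma$ by arc length, let $l$ be its length, and use the coordinates $X=\gamma(s)+tF(s)e_2$ near $\gamma$. Take $m$ and $\Phi$ from Lemma 5.3. For large $N\in(2\pi/l)\mathbb N$, define
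$$\tilde f=f+N^{-2}k(s)\Phi(Ns,Nt),\qquad\tilde\gamma=\{t=\eta N^{-1}\sin Ns\}.$$
The perturbation is supported in the layer $|t|\le1/N$. There
$$\big|k^{-1}F^TD^2\tilde f\,F-A_\psi-D^2\Phi(Ns,Nt)\big|\le\delta+O(1/N).\tag{5.3}$$
For large $N$, the matrix $k^{-1}F^TD^2\tilde fF$ is thus within $c_0$ of $A_\psi$, and so $D^2\tilde f\in\mathcal R_\varepsilon$ in the layer.

In the layer, let $\tilde\tau$ be the soft vector of $D^2\tilde f$ within angle $\pi/10$ of $FO_\psi e_2$. It agrees with $\tau$ on the boundary of the layer, and we extend it by $\tau$.

The tangent rotation of $\tilde\gamma$ is $\tilde F=FO_{\vartheta(Ns)}+O(1/N)$. Put $\tilde k=k(s)m(Ns)$. Since $m\ge1/2$, relations (5.2) and (5.3) give, on $\tilde\gamma$,
$$|\tilde k^{-1}\tilde F^TD^2\tilde f\,\tilde F-A_{\psi+\eta^2}|\le2\delta+O(1/N)\le3\delta$$
for large $N$. The angle between $\tilde\tau$ and $\tilde FO_{\psi+\eta^2}e_2$ is at most $\pi/10+\eta+\eta^2+O(1/N)$, which is less than $\pi/2$. So the new triple has the announced type.

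Starting with $\delta=3^{-J}c_0/4$, after $J$ steps we reach a triple of type $(\pi,c_0/4)$. On its curve $\gamma$, the field $\tau$ is within angle $\pi/10$ of $-Fe_2$, the normal pointing to the exterior of $\gamma$. The region $\mathcal A$ between $\gamma$ and the circle $|X|=3$ has the required properties. □

*Proof of Theorem 5.2.* We first build the domain. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[3/2,\infty)$. For $k\ge1$ put
$$H_k(X)=\int_0^{|X|}r\chi(2^kr)\,dr .$$
Let $f_k$ be given by Lemma 5.4 for $\varepsilon=2^{-k}$. Choose $X_k$ and $r_k$ so that
$$\phi_k(X)=r_k^2f_k\big((X-X_k)/r_k\big)-\tfrac12|X-X_k|^2$$
is supported in the ring $\frac32\,2^{-k}<|X|<2^{1-k}$. Then choose $a_k>0$ such that $a_{k+1}\le a_k/2$ and
$$a_k\big(\|H_k\|_{C^k(D)}+\|\phi_k\|_{C^k(D)}\big)\le2^{-k}.$$
Set $\kappa_k=\sum_{j\ge k}a_j\le2a_k$ and
$$f=\sum_ka_kH_k+\sum_k\kappa_k\phi_k .$$
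This function is of class $C^\infty$, and it equals $\kappa_1|X|^2/2$ plus a constant for $|X|\ge1$.

The Hessian of the first sum has eigenvalues $\kappa(r)$ and $\kappa(r)+r\kappa'(r)$, where $r=|X|$ and $\kappa(r)=\sum_ka_k\chi(2^kr)$. It is positive definite for $r>0$, and it equals $\kappa_kI$ in the $k$-th ring. In that ring, therefore,
$$D^2f(X)=\kappa_kD^2f_k\big((X-X_k)/r_k\big).$$
Thus $D^2f$ is positive definite except at the origin. Moreover, for every $k$ the unit disc contains a region $\mathcal A_k$ with properties (b) and (c) of Lemma 5.4 for $\varepsilon=2^{-k}$. Let $\Omega$ be the domain generated by $f$.

Suppose that a family satisfies (H1), (H3) and (H4). Take $\theta$ from Lemma 2.1, put $\mu=\mu_0$, and take $\varepsilon$ and $L$ from Theorem 4.1. Fix $k$ with $2^{-k}\le\varepsilon/2$. Let $V$ be the finite set of vertices in $\mathcal A_k$.

Given $v\in V$, rotate the coordinates so that $\tau(v)=e_2$. By uniform continuity, (4.1) holds in $B(v,Lh)$ for all $h$ below a threshold independent of $v$. Hence there is an edge $[v,S(v)]$ whose direction makes an angle at most $\mu$ with $\tau(v)$. For small $h$ the map $S$ is injective, since otherwise two edges would meet at an angle at most $2\mu+o(1)<\theta$.

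Let $d$ be the signed distance to $\partial\mathcal A_k$, positive inside. By (c), and because $\mu\le\pi/12$, there is $r_0>0$ such that, for small $h$,
$$d(S(v))>d(v)\quad\text{if }0\le d(v)\le r_0,\qquad d(S(v))>r_0-h\quad\text{if }d(v)>r_0 .$$
So $S$ maps $V$ into $V$. A triangle containing a point with $d=h$ has its vertices in $V$, whence $V\neq\emptyset$ and $\min_Vd\le2h<r_0-h$. The displayed inequalities show that a vertex attaining this minimum is not in $S(V)$. Thus $S$ is an injection of a finite set into a proper subset of itself, which is impossible. □

## 6. ERROR ESTIMATES FROM BELOW

We now drop (H4). The question is whether a convex $\Omega_h$ can still approximate $\Omega$ to second order.

**Theorem 6.1.** *There is a bounded convex domain $\Omega$ of class $C^{1,1}$ such that every family satisfying (H1)–(H3) satisfies, for some $c>0$ and all small $h$,*
$$\max_{a\in\Gamma_h}\operatorname{dist}(a,\Gamma)\ge c\,h^{3/2}|\log h|^{-2},\qquad|\Omega\setminus\Omega_h|\ge c\,h^{7/4}|\log h|^{-6}.\tag{6.1}$$

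In the next two lemmas we assume (H1)–(H3), and the constants depend only on those of Lemma 2.1. Put $b=\sin(\theta/2)\le1/2$. For a unit vector $\omega$, consider the convex cone
$$K_\omega=\{\xi\in\mathbb R^2:\xi\cdot\omega\ge b|\xi|\}.$$

**Lemma 6.2.** *For every triangle $T$ in the interior of $D$ and every unit vector $\omega$, there is a triangle $T'$ sharing a vertex with $T$ such that*
$$\min_{X\in T'}X\cdot\omega<\min_{X\in T}X\cdot\omega,\qquad g_T-g_{T'}\in K_\omega .$$

*Proof.* Let $v$ be a vertex minimizing $X\cdot\omega$ on $T$. Measured from $\omega$, the two sides issuing from $v$ have polar angles in $[-\pi/2,\pi/2]$, and these differ by at least $\theta$. By symmetry, assume that the larger one is at least $\theta/2$.

Turn counterclockwise around $v$ until reaching the first triangle $T'$ with a side of polar angle greater than $\pi/2$. This triangle satisfies the first assertion. The edges crossed have angles $\phi\in[\theta/2,\pi/2]$, so their normals satisfy $-\nu\cdot\omega=\sin\phi\ge b$. The second assertion follows from (2.2). □

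**Lemma 6.3.** *Let $f\in C^{1,1}(D)$ with $0\le D^2f\le2I$, and let $B(X_0,2R)\subset D$. Suppose that $f(X)-s|X-X_0|$ is affine for $s\le|X-X_0|\le R$, where $h\le s\le R/20$. Then $e=f_h-f$ satisfies*
$$\max_De\ge c\min\{hs,\ h^2R/s\},\qquad\int_De\,dX\ge c\min\{hs^3,\ h^2R^3/s\}.\tag{6.2}$$

*Proof.* We may assume that $X_0=0$ and that $f=s|X|$ in the annulus. Denote the left hand sides of (6.2) by $E_\infty$ and $E_1$.

We shall use the following remark twice. Let $X\in T$ and $\xi=g_T-\nabla f(X)$. If $D^2f\le\lambda I$ in $B(X,r)$ and $\lambda r\le|\xi|$, then
$$\frac1{\pi r^2}\int_{B(X,r)}e\ge c\lambda r^2.\tag{6.3}$$
Indeed, $e\ge0$, and the convexity of $f_h$ gives $e(X+Z)\ge\xi\cdot Z-\lambda|Z|^2/2$. The last expression is at least $c\lambda r^2$ when $r/2\le|Z|\le r$ and the angle between $Z$ and $\xi$ is at most $\pi/6$.

Put $\gamma=b^2/10$. Suppose that $|g_T-\nabla f(X)|\ge\gamma s$ for some $X\in T$ with $|X|\le R$. Then (6.3), with $\lambda=2$ and $r=\gamma s/2$, gives $E_\infty\ge cs^2$ and $E_1\ge cs^4$. These imply (6.2). We may therefore assume that
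$$\big|g_T-sX/|X|\big|\le\gamma s\qquad\text{whenever }X\in T,\ s\le|X|\le R.\tag{6.4}$$

*Step 1: the triangles near the tip.* For $t\in[3s,4s]$, let $\mathcal S_t$ be the set of triangles meeting the circle $|X|=t$. It has at most $Cs/h$ elements. Put $a_T=(s-|g_T|)^+$. If $X\in T\in\mathcal S_t$, then $|X|\ge2s$ and
$$|g_T||X|/2\ge f_h(X)-f_h(X/2)\ge s|X|/2-e(X/2).$$
Hence $a_T\le e(X/2)/s$. This gives both
$$a_T\le E_\infty/s\qquad\text{and}\qquad a_T\le\frac C{sh^2}\int_Te(X/2)\,dX .$$
A given triangle belongs to $\mathcal S_t$ only for $t$ in an interval of length at most $h$. Averaging over $[3s,4s]$, we find a value of $t$ for which
$$A:=\sum_{T\in\mathcal S_t}a_T\le C\min\Big\{\frac{E_\infty}h,\ \frac{E_1}{hs^2}\Big\}.\tag{6.5}$$

*Step 2: these triangles control the gradients far from the tip.* Let $X=r\omega$ with $|\omega|=1$ and $R/4\le r\le R/2$. Let $T_0\ni X$, and put $\xi=g_{T_0}-s\omega$. We claim that
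$$|s\omega-g_T|\le\tfrac4b\,(a_T+2|\xi|)\qquad\text{for some }T\in\mathcal S_t.\tag{6.6}$$

Apply Lemma 6.2 repeatedly to obtain $T_1,T_2,\dots$, stopping as soon as a triangle meets the closed disc of radius $t$. We have $g_{T_0}-g_{T_j}\in K_\omega$, and $Y\cdot\omega\le R/2+h$ for $Y\in T_j$. We check by induction that every $T_j$ lies in the sector
$$\Sigma=\{Y:2s\le|Y|\le R,\ |\omega-Y/|Y||<b\}.$$

The triangle $T_j$ contains a point $Y_j\in\Sigma$ with $|Y_j|>t$, namely $X$ or a vertex of $T_{j-1}$. In $\Sigma$ we have $Y\cdot\omega\ge\frac78|Y|$, so $|Y_j|\le\frac87(R/2+h)$. Hence $T_j$ lies in the annulus $2s\le|Y|\le R$. For $Y\in T_j$ put $\delta=|\omega-Y/|Y||$. The cone condition and (6.4) give
$$b\delta\le\delta^2/2+4\gamma,$$
which excludes $\delta=b$. Since $T_j$ is connected, $T_j\subset\Sigma$.

The triangles $T_j$ are distinct, so the process stops. It does so at some $T\in\mathcal S_t$. Put $\zeta=s\omega-g_T$. Then $|\zeta|\le(b+\gamma)s\le\frac32bs$, and
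$$\zeta\cdot\omega=\frac{s^2-|g_T|^2+|\zeta|^2}{2s}\le a_T+\tfrac34b|\zeta| .$$
Since $\xi+\zeta\in K_\omega$, we also have $b|\zeta|\le\zeta\cdot\omega+2|\xi|$. These two inequalities prove (6.6).

*Step 3: conclusion.* Let $0<c_1\le1$. If $A\ge c_1s$, then (6.5) implies (6.2). Suppose that $A<c_1s$. By (6.6), the directions $\omega$ for which $|\xi|\le c_1h$ for some $r$ and $T_0$ lie in arcs of total length at most
$$\frac Cs\sum_{T\in\mathcal S_t}(a_T+c_1h)\le Cc_1 .$$
Fix $c_1$ so that this is at most $\pi$. Then $|\xi|>c_1h$ on at least half of the annulus $R/4\le|X|\le R/2$.

At each such point apply (6.3) with $\lambda=8s/R$ and radius $c_1h/\lambda\le R/8$. The mean of $e$ on the corresponding disc is at least $ch^2R/s$. Thus $E_\infty\ge ch^2R/s$. Integrating over the centers and using Fubini's theorem, we get $E_1\ge ch^2R^3/s$. □

*Proof of Theorem 6.1.* For $k\ge20$ put $s_k=2^{-k}$ and $R_k=k^{-2}$. Choose disjoint discs $B(X_k,2R_k)$ in the unit disc. Define $\phi_k\in C^{1,1}[0,\infty)$ by the conditions
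$$\phi_k'(r)=\min\{r,s_k\}\ \text{ on }[0,R_k],\qquad\phi_k'\ \text{affine on }[R_k,2R_k],\qquad\phi_k(r)=r^2/2\ \text{ for }r\ge2R_k .$$
Then $0\le\phi_k''\le2$ and $0\le\phi_k'(r)/r\le1$. Set
$$f(X)=\tfrac12|X|^2+\sum_k\Big(\phi_k(|X-X_k|)-\tfrac12|X-X_k|^2\Big).$$
The partial sums converge uniformly, and their Hessians lie between $0$ and $2I$. So $f$ is convex and of class $C^{1,1}$, with the same bounds. Let $\Omega$ be the domain generated by $f$.

Lemma 6.3 applies with $(X_k,s_k,R_k)$ whenever $h\le s_k$. Choose $k$ first with $s_k\asymp h^{1/2}$, and then with $s_k\asymp h^{1/4}$. In both cases $R_k\asymp|\log h|^{-2}$, and we obtain
$$\max_De\ge ch^{3/2}|\log h|^{-2},\qquad\int_De\,dX\ge ch^{7/4}|\log h|^{-6}.$$
Since $f$ is Lipschitz near $D$ and $e\to0$ uniformly, the distance from $(X,f_h(X))$ to $\Gamma$ is at least $c\,e(X)$. Finally $|\Omega\setminus\Omega_h|\ge\int_De\,dX$. □

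This loss is visible in a very simple problem of the class studied in [7]. Let $\varphi\in H_0^1(\Omega)$ solve $-\Delta\varphi=1$. Put $q=\|\varphi\|_{L^2(\Omega)}^2$ and $\beta=2\|\varphi\|_{L^\infty(\Omega)}$, and consider
$$(\mathrm P)\quad\begin{cases}\min\ \frac12\int_\Omega u^2\,dx,\\ -\Delta y_u=u\ \text{ in }\Omega,\quad y_u=0\ \text{ on }\Gamma,\\ |u|\le\beta,\quad\int_\Omega y_u\,dx=q.\end{cases}$$
As $\int_\Omega y_u=\int_\Omega\varphi u$, the solution is $\bar u=\varphi$, with Lagrange multiplier $\bar\lambda=-1$. It satisfies the regularity assumption and the second order sufficient condition of [7].

Let $(\mathrm P_h)$ be the discretization used there. The controls are constant on each element, and the cost is integrated over $\Omega_h$. The states belong to the space $Y_h$ of continuous piecewise linear functions vanishing outside $\Omega_h$. We denote the discrete multiplier by $\bar\lambda_h$.

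**Theorem 6.4.** *Let $\Omega$ be the domain of Theorem 6.1, and put*
$$\mathcal E_h=|\bar\lambda-\bar\lambda_h|\qquad\text{or}\qquad\mathcal E_h=|\min(\mathrm P)-\min(\mathrm P_h)| .$$

*(a) For every family satisfying (H1)–(H3), and for small $h$, we have $\mathcal E_h\ge c\,h^{7/4}|\log h|^{-6}$.*

*(b) There is a family satisfying (H1), (H2) and (H4), with $\Omega_h\subset\Omega$, for which $\mathcal E_h\le Ch^2$.*

*Proof.* Let $\varphi_h\in Y_h$ be the Galerkin approximation of $\varphi$. Let $\Pi_h$ be the elementwise mean, and put $q_h=\|\Pi_h\varphi_h\|^2_{L^2(\Omega_h)}$. The discrete state constraint reads $\int_{\Omega_h}u_h\Pi_h\varphi_h=q$. In both cases we shall see that
$$q_h\to q,\qquad\|\Pi_h\varphi_h\|_{L^\infty(\Omega_h)}\le\|\varphi\|_{L^\infty(\Omega)}+o(1).\tag{6.7}$$
Then, for small $h$, the control bounds are inactive and
$$\bar u_h=\frac q{q_h}\Pi_h\varphi_h,\qquad\bar\lambda_h=-\frac q{q_h},\qquad\min(\mathrm P_h)=\frac{q^2}{2q_h}.$$
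Hence $\mathcal E_h\asymp|q-q_h|$. We also note that
$$0\le\|\varphi_h\|_{L^2(\Omega)}^2-q_h=\|\varphi_h-\Pi_h\varphi_h\|_{L^2(\Omega_h)}^2\le Ch^2.\tag{6.8}$$

(a) Let $\varphi^h\in H_0^1(\Omega_h)$ solve $-\Delta\varphi^h=1$, and extend it by zero. By the maximum principle, $0\le\varphi^h\le\varphi$ and $\varphi^h\to\varphi$ uniformly.

On a bounded convex domain, the solution $v$ of the homogeneous Dirichlet problem with right hand side in $L^2$ satisfies $\|D^2v\|_{L^2}\le\|\Delta v\|_{L^2}$; see [13, Chap. 3]. So the usual duality argument [10], applied in $\Omega_h$, gives
$$\|\varphi^h-\varphi_h\|_{L^2(\Omega)}\le Ch^2 .$$
By (H1) and (H2), $\|\Pi_h(\varphi^h-\varphi_h)\|_{L^\infty}\le Ch^{1/2}$. With (6.8), this proves (6.7). Setting $w=\varphi-\varphi^h\ge0$, we also get
$$q-q_h\ge\int_\Omega(\varphi+\varphi^h)w\,dx-Ch^2\ge\int_\Omega\varphi w\,dx-Ch^2.\tag{6.9}$$

Let $0\le v\in C_c^\infty(\Omega)$. Test the equation of $\varphi^h$ with $v\min\{\varphi^h/\delta,1\}$ and let $\delta\to0$. This gives $\int\nabla\varphi^h\cdot\nabla v\le\int v$. By density, $\int\nabla w\cdot\nabla v\ge0$ for all $0\le v\in H_0^1(\Omega)$.

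Let $\bar y=y_{\bar u}$. Both $\bar y$ and $\varphi$ belong to $C^1(\bar\Omega)$. Hopf's lemma gives $\bar y\ge c\varphi$ in $\Omega$ and $|\nabla\varphi|\ge c$ near $\Gamma$. Taking $v=\bar y-c\varphi$ and using $\int\nabla\varphi^h\cdot\nabla w=0$, we obtain
$$\int_\Omega\varphi w=\int_\Omega\nabla\bar y\cdot\nabla w\ge c\int_\Omega\nabla\varphi\cdot\nabla w=c\int_\Omega|\nabla w|^2\ge c\int_{\Omega\setminus\Omega_h}|\nabla\varphi|^2\ge c'|\Omega\setminus\Omega_h| .$$
Now (a) follows from (6.9) and (6.1).

(b) Meshes of this kind are classical, see [5], and we recall a construction. Assume $0\in\Omega$, and let $R(\omega)$ be the radial function of $\Omega$. Take $0<r_0<\min R$ and a smooth nondecreasing $\chi$ vanishing near $0$, with $\chi(1)=1$. The map
$$\Xi(r\omega)=[r_0r+\chi(r)(R(\omega)-r_0)]\,\omega$$
is bi-Lipschitz and of class $C^{1,1}$ from the closed unit ball onto $\bar\Omega$.

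Triangulate the ball by Theorem 3.1. The piecewise affine interpolant of $\Xi$ differs from $\Xi$ by $O(h^2)$ uniformly and by $O(h)$ in the Lipschitz seminorm. It is therefore uniformly bi-Lipschitz for small $h$. The image triangulations satisfy (H1), (H2) and (H4). Moreover $\Omega_h\subset\Omega$, and $\Omega\setminus\Omega_h$ lies within $Ch^2$ of $\Gamma$.

For $v\in H^2(\Omega)\cap H^1_0(\Omega)$, the trace inequality gives $\|\nabla v\|_{L^2(\Omega\setminus\Omega_h)}\le Ch\|v\|_{H^2(\Omega)}$. By (H4) the nodal interpolant of $v$ belongs to $Y_h$, and so it approximates $v$ to order $h$ in $H^1(\Omega)$. The duality argument, now in $\Omega$, yields $\|\varphi-\varphi_h\|_{L^2(\Omega)}\le Ch^2$. As before this implies (6.7), and with (6.8) it gives $|q-q_h|\le Ch^2$. □

We do not claim that the exponents $9/7$, $3/2$ and $7/4$ are optimal. The domains of Theorems 5.1 and 5.2 have a point where both principal curvatures vanish, and we do not know whether (H1)–(H4) can always be met when $\Gamma$ is smooth and has no such point.

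Theorem 3.1 justifies the hypothesis of [7] for uniformly convex domains. For general convex domains in dimension three, our results indicate that the requirement to give up is the convexity of $\Omega_h$. The meshes of Theorem 6.4(b) exist on every bounded convex $C^{1,1}$ domain, although we have verified an error estimate on them only for the problem (P).
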